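# On the Limits of Training Neurons with Bounded Compilations

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron can be explained and verified efficiently once it has been compiled into a small Ordered Binary Decision Diagram (OBDD). Kennedy, Kindo, and Choi (2023) proposed to guarantee a small OBDD during training, by placing a budget on integer weights. Many neurons with small OBDDs exceed every polynomial budget, so we ask whether training can target the size of the OBDD directly. Every neuron on $n$ features has an OBDD of size $O(2^{n/2})$. We show that, when the data must be fit exactly, efficient training cannot improve on this exponent. Suppose that a dataset is fit by a neuron whose OBDD has $O(n^5)$ nodes under *every* variable order. Unless NP = RP, for no constant $\epsilon>0$ can a polytime algorithm always find a fitting neuron with an OBDD, or even a DNNF circuit, of size below $2^{(1/2-\epsilon)n}$. We also show that a smaller gap remains when errors are allowed. On data fit by a neuron with an OBDD of size $O(n^2)$ under an unknown order, it is NP-hard, under randomized reductions, to find a neuron and an order that attain training accuracy above $\frac12+\epsilon$ with at most $2^{n^{1/5}}$ nodes.

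## 1 Introduction

One formal approach to explainable AI translates a classifier into a tractable Boolean circuit, and then answers questions about the classifier by querying the circuit. Knowledge compilation supplies the target languages, among them OBDDs and the more succinct circuits in Decomposable Negation Normal Form (DNNF) (Darwiche and Marquis 2002). The approach is useful only if the circuit is small, which can fail even for a single neuron.

Kennedy, Kindo, and Choi (2023) proposed to deal with this during training. A neuron with integer weights of total magnitude $W$ has an OBDD with $O(nW)$ nodes, so they train under a budget on $W$. They show that minimizing squared error under the budget is NP-hard, and that maximizing a generative likelihood takes pseudo-polynomial time.

A weight budget is sufficient for a compact OBDD, but it is not necessary. Comparing two binary numbers, for example, takes exponential weights and an OBDD of linear size. The natural improvement would be a training algorithm that finds a compilable neuron whenever the data admits one, perhaps with some loss in size or accuracy. The hardness of budgeted training does not exclude such an algorithm. Indeed, fitting data under a weight budget becomes easy once the budget may be exceeded by a factor of $O(n)$.

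In this paper, we show that no such algorithm runs in polynomial time, unless NP = RP. Our main result concerns exact fitting, and its exponent is tight. Given linearly separable data, one can ignore compilation, find any fitting neuron by linear programming, and obtain an OBDD of size $O(2^{n/2})$. We show that no efficient algorithm can guarantee size $2^{(1/2-\epsilon)n}$, even if some fitting neuron has an OBDD of polynomial size under every variable order. The algorithm may use DNNF as its target, and need only output the weights. Thus the difficulty lies in choosing the weights, and does not come from ordering or compiling. Our second result allows errors on almost half of the data, and gives a gap of $O(n^2)$ versus $2^{n^{1/5}}$ for OBDDs whose order is chosen during training.

The closest earlier hardness results concern finding a small OBDD or automaton that is consistent with examples (Takenaga and Yajima 2000; Hirata, Shimozono, and Shinohara 1996; Kristensen and Miltersen 2006; Chalermsook, Laekhanukit, and Nanongkai 2014). There the hypothesis need not be a neuron, and the gaps are at most polynomial in the input size, since $N$ examples always admit an OBDD with $O(nN)$ nodes. Hardness of reaching accuracy $\frac12+\epsilon$ with an unrestricted neuron relies on data that is not separable (Guruswami and Raghavendra 2009), whereas all of our datasets are separable. Hosaka et al. (1997) and de Colnet (2020) give explicit neurons that require OBDDs and DNNFs, respectively, of size $2^{\Omega(\sqrt n)}$. Our construction uses random weights to reach $2^{(1/2-\epsilon)n}$, and the bound holds for all neurons that fit a dataset of polynomial size.

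Section 2 gives background. Section 3 presents the tight bound for exact fitting, Section 4 treats approximate fitting, and Section 5 concludes. Proofs are in the Appendix.

## 2 Technical Preliminaries

We use features with values in $\{0,1\}$, and identify an input with the set $X$ of features that equal 1. Passing to values $\pm1$ leaves circuit sizes unchanged and changes aggregate weights by at most a constant factor. We write $w(X)=\sum_{x\in X}w(x)$.

**Definition 1** (Neuron)**.** *A neuron with real weights $w$ and threshold $T$ is the Boolean function that accepts $X$ iff $w(X)\ge T$. If its parameters are integers, its aggregate weight is $|T|+\sum_x|w(x)|$. A neuron fits a dataset if it labels every example correctly. A dataset is separable if some neuron fits it.*

An OBDD tests features in a fixed order. After reading a prefix of the order, it needs at most one node for each *subfunction* obtained by fixing that prefix. A DNNF is a circuit of AND and OR gates over literals, in which the inputs of each AND gate mention disjoint variables. Its size is its number of edges. An OBDD converts into a DNNF of linear size, and fixing variables does not enlarge a DNNF (Darwiche and Marquis 2002).

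**Theorem 1** (Shi et al. 2020)**.** *A neuron on $n$ features with aggregate weight $W$ has an OBDD with $O(nW)$ nodes.*

There is also a bound that does not depend on the weights (Hosaka et al. 1997; Chan and Darwiche 2003).

**Proposition 1.** *Every neuron on $n$ features has an OBDD with $O(2^{n/2})$ nodes, under every order.*

To see this, fix the first $i$ features. The resulting subfunctions differ only in their thresholds, so they form a chain under implication. Hence there are at most $\min\{2^i,2^{n-i}+1\}$ of them.

Our main reduction starts from the following problem. Call a CNF *$g$-satisfiable* if some assignment makes at least $g$ literal occurrences true in every clause.

**Theorem 2** (Austrin, Guruswami, and Håstad 2017)**.** *Fix an integer $g\ge1$. Given a CNF with $2g+1$ literals per clause, it is NP-hard to distinguish the case where it is $g$-satisfiable from the case where it is unsatisfiable.*

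Randomized algorithms and reductions are required to succeed with probability at least $2/3$.

## 3 On Fitting Data with a Compilable Neuron

We first note that a weight budget is easy to meet approximately. The argument is a standard rounding of a linear program.

**Proposition 2.** *If a neuron of aggregate weight at most $B\ge1$ fits a dataset, then a fitting neuron of aggregate weight $O(nB)$ can be found in polynomial time.*

By Theorem 1, this neuron has an OBDD with $O(n^2B)$ nodes. Our main result shows that nothing similar holds when the promise concerns the OBDD itself.

**Theorem 3.** *Fix $\epsilon>0$. Given a separable dataset over $n$ features, it is NP-hard under randomized reductions to distinguish the following cases.*

- ***Yes:** some neuron fits the dataset and has an OBDD with $O(n^5)$ nodes under every variable order.*
- ***No:** every neuron that fits the dataset requires DNNFs of size at least $2^{(1/2-\epsilon)n}$.*

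*Moreover, unless NP = RP, no randomized polytime algorithm finds, for every Yes dataset, the weights of a fitting neuron that has a DNNF of size less than $2^{(1/2-\epsilon)n}$.*

The constant in $O(n^5)$ does not depend on $\epsilon$. By Proposition 1, the constant $1/2$ cannot be increased.

The theorem also applies to the mean-squared-error of a sigmoid neuron, the objective in the hardness result of Kennedy, Kindo, and Choi (2023). In the Yes case, scaling a strictly separating representation makes this error arbitrarily small without changing the OBDD. On the other hand, an error below $1/(4N)$ on $N$ examples forces an exact fit. Thus the optimal error among neurons with $O(n^5)$ nodes is hard to approximate within any factor, even with the much larger size allowance of Theorem 3.

The idea of the proof is that the size of a compilation depends on where the threshold lies. Random weights are harmless if the threshold is near either end of the range of their sums, since few inputs are then close to the decision boundary. They are very hard to compile if it is near the middle. We use examples near the low end to force a set of random weights on the learner. We then add one feature per literal occurrence, whose weight moves the threshold. A true literal moves it to the other end, and a false literal leaves it in place. A fractional truth value moves it toward the middle.

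### 3.1 The Dataset

Fix $g$, and let $\gamma=g/(2g+1)$. Let $\varphi$ be a CNF as in Theorem 2, with $\mu$ literal occurrences. Let $k$ be the larger of $\mu+g+1$ and a sufficiently large constant, and set

$$m=k^2,\qquad b=k^2+4k,\qquad M=2^b-1,\qquad R=2^{b-k}.$$

Note that $mR\le M$. We introduce the following *core* features, each with a reference weight $w$.

- *Digits* $P=\{p_0,\dots,p_{b-1}\}$, with $w(p_j)=2^j$.
- *Units* $u_1,\dots,u_4$, each of weight 1.
- *Heavy* features $h$, with $w(h)=M-\delta(h)$, where the *deficit* $\delta(h)$ is given below.

| Heavy feature | Deficit |
|---|---|
| $z$ | $0$ |
| $q_1,\dots,q_m$ | independent and uniform in $\{0,\dots,R-1\}$ |
| $a_i$, for $0\le i\le k$ | the sum of $2^j$ over $0\le j\le b-2$ with $j\not\equiv i \pmod{k+1}$ |
| $d_c$, for $0\le c\le k+3$ | $2^{kc}$ |

Every deficit is less than $M/2$. Let $Q=\{q_1,\dots,q_m\}$, and let $Z$ be the set of all digits and heavy features. Put $L=w(Z)$, so that

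$$mM\le L\le(m+2k+7)M. \tag{1}$$

We also introduce *control* features: $s_o$ for each literal occurrence $o$ of $\varphi$, together with $s_*$ and $y_1,\dots,y_g$. There are at most $k$ of these, so the total number of features is $n=2m+O(k)$.

For $0\le t\le M$, let $\mathrm{bin}(t)$ be the unique set of digits of weight $t$. The *balanced sets* are

$$S_K=K\cup\mathrm{bin}(\delta(K))\ \text{ for each pair $K$ of heavy features},\qquad S_{\{z\}}=\{z\}\cup P.$$

Each has reference weight exactly $2M$. Finally, let $F=\{q_1,q_2,q_3\}$, so that $2M<w(F)\le3M$. The dataset $\mathcal D_\varphi$ consists of the following $O(n^2)$ examples.

| Type | Example | Label |
|---|---|---|
| 1 | each balanced set $S$ | 0 |
| 2 | $S\cup\{u_i\}$, for each balanced set $S$ and unit $u_i$ | 1 |
| 3 | $(S_{\{z\}}\setminus\{p_2\})\cup\{u_1,\dots,u_4\}$ | 0 |
| 4 | $(Z\setminus F)\cup\{s_*\}$ | 0 |
| 5 | $F\cup\{s_*,y_i\}$, for each $i$ | 1 |
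| 6 | $\{y_1,\dots,y_g\}\cup\{s_o:o\in C\}$, for each clause $C$ | 0 |
| 7 | $Z\cup\{s_o,s_{o'}\}$, for occurrences $o,o'$ of complementary literals | 1 |

**Lemma 1.** *The dataset $\mathcal D_\varphi$ is always separable. If $\varphi$ is $g$-satisfiable, it is fit by a neuron that has an OBDD with $O(n^5)$ nodes under every order.*

### 3.2 An Example

Types 1 and 2 force any fitting weights $v$ to be nearly equal on all balanced sets. To see how this determines the digits, consider a toy version with heavy features $a$, $a'$ and $d$ of deficits 3, 1 and 1. The sets

$$\{a,z,p_1,p_0\},\qquad\{a,d,p_2\},\qquad\{a',z,p_0\},\qquad\{a',d,p_1\}$$

are balanced. Comparing the first two, and then the last two, gives

$$v(p_2)-v(p_1)-v(p_0)\;\approx\;v(z)-v(d)\;\approx\;v(p_1)-v(p_0).$$

Hence $v(p_2)\approx2v(p_1)$. In $\mathcal D_\varphi$, the pairs $\{a_i,d_c\}$ produce such carries at every position, using only $O(\sqrt n)$ extra features. This economy is needed to reach the exponent $1/2$.

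### 3.3 The Lower Bound

First, the data determines the weights on $Z$, up to scaling and a polynomial error. Let $E=6n(8b+4)$. Since $k$ is large, $2E\le M$.

**Lemma 2.** *Every neuron that fits $\mathcal D_\varphi$ can be scaled by a positive constant so that its weights $v$ and threshold $\theta$ satisfy $|\theta-2M|\le E$, and $|v(X)-w(X)|\le E$ for all $X\subseteq Z$.*

Second, no half of $P\cup Q$ has many subsets of equal weight. This is the only use of randomness in the reduction.

**Lemma 3.** *With probability at least $1-2^{6k-k^2}$, every $A\subseteq P\cup Q$ with $|A|\le|P\cup Q|/2$ has at most $2^{4k}$ subsets of any one reference weight.*

Together, these imply that a fitting neuron either reveals a satisfying assignment or is hard to compile. Let $H_2$ denote the binary entropy function.

**Lemma 4.** *Assume the conclusion of Lemma 3. Given a neuron with weights $v$ that fits $\mathcal D_\varphi$, pick in each clause an occurrence $o$ that minimizes $v(s_o)$. If two picked literals are complementary, then every DNNF for the neuron has size at least $2^{H_2(\gamma)m-O(k)}$.*

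Theorem 3 follows by taking $g$ large, since $H_2(\gamma)$ tends to 1.

## 4 On Giving Up Accuracy

Theorem 3 requires every example to be classified correctly. We next show that large gaps persist when the learner only has to beat random guessing by a constant.

**Theorem 4.** *Fix $\epsilon>0$. Given a separable dataset over $n$ features, it is NP-hard under randomized reductions to distinguish the following cases.*

- ***Yes:** some neuron fits the dataset and has an OBDD with $O(n^2)$ nodes under some order.*
- ***No:** every neuron that has an OBDD with at most $2^{n^{1/5}}$ nodes has training accuracy at most $\frac12+\epsilon$.*

*Moreover, unless NP = RP, no randomized polytime algorithm finds, for every Yes dataset, a neuron of training accuracy above $\frac12+\epsilon$ together with an order under which its OBDD has at most $2^{n^{1/5}}$ nodes.*

Unlike Theorem 3, this result concerns OBDDs only and relies on the order being unknown. We do not claim that its exponent is tight.

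The construction hides a sequence of numbers by secret sharing along a formula (Benaloh and Leichter 1988), a tool used by Hirahara (2022) to prove hardness of learning. A neuron must be able to recover these numbers, so we share them over the integers, where secrecy is only approximate. The keys are laid out as in the classical conflict between reading a matrix by rows and by columns (Wegener 2000). The notation below is independent of Section 3.

Let $\psi$ be a 3CNF, to which we add the clause $x\vee\neg x$ for every variable $x$. Let $\mu$ be the resulting number of literal occurrences. Let $m$ be the larger of $\mu^4$ and a sufficiently large constant, and let $r=\lceil(54m/\epsilon)^2\rceil$.

A *site* is a pair $(t,o)$ of a *round* $t\in\{1,\dots,m\}$ and an occurrence $o$. We create a *gadget* for every two sites $(t,o)$ and $(t',o')$ such that $o$ is a positive and $o'$ a negative occurrence of the same variable. Here $t=t'$ is allowed. A gadget has three *blocks*, each of $2r$ *key* features. If its blocks contain $c_1,c_2,c_3$ ones, it contributes $c_1+c_3$ to its first site and $c_2+c_3$ to its second. The *mask* $h(t,o)$ is the sum of the contributions to the site $(t,o)$.

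For $\zeta\in\{-1,+1\}^m$, write $\zeta^{(t)}=(0,\dots,0,\zeta_t,\dots,\zeta_m)$, and let $\zeta^{(m+1)}=0$. We draw an example as follows.

1. Choose the keys, the vector $\zeta$ and a round $t^*$ uniformly and independently. Set $z=\zeta^{(t^*)}$.
2. Let $o_C$ be the first occurrence in clause $C$. For every round $t$, clause $C$ and $o\in C$, compute
$$d(t,o)=h(t,o)-h(t,o_C),\qquad e(t)=z_t+\sum_C h(t,o_C).$$
These numbers have magnitude at most $D=4r\mu^2m+1$. Add $D$ to each, and append the results in binary as further features.
3. Label the example 1 iff $\zeta_{t^*}=+1$.

The number of features satisfies $6m^2r\le n=O(\mu^2m^2r)=O(m^{4.5})$.

A *selection* $\sigma$ picks one occurrence from each clause. Every selection recovers $z_t$ through an affine function of the features:

$$F_t^\sigma=e(t)+\sum_{o\in\sigma}\bigl(d(t,o)-h(t,o)\bigr)=z_t. \tag{2}$$

If $\sigma$ contains no complementary literals, the functions $F_1^\sigma,\dots,F_m^\sigma$ use disjoint features, and an OBDD can evaluate them one after another. The next lemma says that every useful order reveals a satisfying assignment.

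**Lemma 5.** *There is a polytime procedure that takes a variable order and either finds a satisfying assignment of $\psi$ or fails. If it fails, every OBDD with that order and $S$ nodes has accuracy at most $\frac12+\frac\epsilon3+\sqrt{(\ln S)/(2m)}$ on the distribution above.*

## 5 Conclusion

We asked whether training under a weight budget can be extended to all neurons with compact OBDDs. Unless NP = RP, it cannot be done efficiently. For exact fitting, the worst-case exponent $n/2$ of arbitrary neurons is also the best that efficient training can guarantee, even on data that admits a neuron of polynomial compiled size under every order. A superpolynomial gap remains at accuracy $\frac12+\epsilon$, when the order must also be found. These results support the use of a stronger condition such as a weight budget, which can be met approximately in polynomial time on data that it fits. We leave open whether Theorem 3 holds under deterministic reductions, and what the best exponent is in Theorem 4.

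## A Proofs

*Proof of Proposition 2.* Consider the linear program that minimizes $|T|+\sum_x|w(x)|$, subject to $w(X)\ge T+1$ on positive examples and $w(X)\le T-1$ on negative ones. If $(w,T)$ is a fitting integer neuron, then $(2w,2T-1)$ is feasible, so the optimum is at most $2B+1$. Multiply an optimal solution by $n+1$, and round each parameter to a nearest integer. Rounding changes $w(X)-T$ by at most $(n+1)/2$, so no label changes. The aggregate weight is at most $(n+1)(2B+2)$. □

To prove Lemma 1, we use the following observation.

**Lemma 6.** *A neuron with nonnegative weights and $I$ minimal accepted sets has at most $I+1$ subfunctions after any prefix of any order.*

*Proof.* Intersect each minimal accepted set with the unread features, and regard the result as a conjunction. This gives at most $I$ terms. Every subfunction is the disjunction of those terms that imply it. The subfunctions form a chain, so distinct subfunctions correspond to strictly nested sets of terms. □

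*Proof of Lemma 1.* Let $\Lambda=L-2M-1$. Use the reference weights on the core and the threshold $2M+1$. Give weight $-\Lambda$ to $s_*$ and weight $\Lambda$ to each $y_i$. The examples of types 1 to 5 then have weights

$$2M,\qquad 2M+1,\qquad 2M,\qquad 2M+1-w(F),\qquad w(F),$$

so they are labeled correctly. If each $s_o$ has weight $-\Lambda/2$, then type 6 has negative weight and type 7 has weight $2M+1$. Hence the dataset is separable.

Now suppose that an assignment makes at least $g$ occurrences true in each clause. Give $s_o$ weight $-\Lambda$ if $o$ is true, and weight 0 otherwise. Type 6 has weight at most 0, and type 7 again has weight $2M+1$, so this neuron fits.

On an arbitrary input, the control features contribute $c\Lambda$ for an integer $c$. The neuron accepts if $c\ge1$ and rejects if $c\le-2$. Writing $X$ for the core part of the input, it computes

$$f_0(X)=[\,w(X)\ge2M+1\,]\ \text{ if } c=0,\qquad f_1(X)=[\,w(X)\ge L\,]\ \text{ if } c=-1.$$

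The core has total weight $L+4$, and only seven core features have weight at most 4. So $f_1$ accepts at most $2^7$ sets.

We next count the minimal sets accepted by $f_0$. Call a set $K$ of heavy features *small* if $w(K)\le2M$. A small set has at most three elements, of which at most two are in $Q$. There are thus $O(n^{2.5})$ small sets.

If the heavy part of a minimal accepted set is not small, then the whole set is a small set plus one heavy feature. There are $O(n^{3.5})$ such sets. Otherwise, fix the small heavy part and the units, in $O(n^{2.5})$ ways. The digits must then form a minimal set of weight at least some integer $t\le M$. If $t\le0$, this set is empty. If $t>0$, it either equals $\mathrm{bin}(t)$, or it agrees with $\mathrm{bin}(t)$ above some position $j$, contains $p_j$, and contains no lower digit. This gives at most $b+1$ choices. In total, $f_0$ has $O(n^{3.5})$ minimal accepted sets.

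After any prefix of any order, the subfunction of our neuron is determined by the contribution to $c$ so far, the subfunction of $f_0$, and the subfunction of $f_1$. By Lemma 6, there are at most $(k+1)\cdot O(n^{3.5})\cdot O(1)=O(n^4)$ possibilities. Summing over prefixes gives $O(n^5)$ nodes. □

Forcing large weights through chains of inequalities is a standard method in threshold logic; see, e.g., Håstad (1994) and Long and Servedio (2014). Here we need to bound the weights from both sides.

*Proof of Lemma 2.* Let $u=\min_i v(u_i)$. Types 1 and 2 give

$$\theta-u\le v(S)<\theta\quad\text{for every balanced set } S. \tag{3}$$

In particular, $u>0$. Type 3 gives $v(S_{\{z\}})-v(p_2)+4u<\theta$, and hence $v(p_2)>3u$.

Consider $c$ and $j\le b-1$ with $kc\le j\le kc+k$, and let $i=j\bmod(k+1)$. In binary, $\delta(a_i)$ has ones at positions $kc,\dots,j-1$ and a zero at position $j$. Adding $\delta(d_c)=2^{kc}$ clears these ones, sets position $j$, and changes nothing else. Applying (3) to $S_{\{a_i,d_c\}}$ and $S_{\{a_i,z\}}$ gives

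$$\Bigl|\,v(d_c)-v(z)+v(p_j)-\sum_{l=kc}^{j-1}v(p_l)\Bigr|\le u.$$

For $j\le b-2$, take $c=\lfloor j/k\rfloor$ and apply this at both $j$ and $j+1$. Subtracting gives

$$|v(p_{j+1})-2v(p_j)|\le2u.$$

Let $\lambda=v(p_{b-1})/2^{b-1}$. By downward induction on $j$, we have $|v(p_j)-\lambda2^j|\le2u$ for all $j$. At $j=2$, this yields $4\lambda\ge v(p_2)-2u>u$. We may therefore scale the neuron so that $\lambda=1$, and then $u<4$.

Write $\Delta=v-w$ on $Z$, let $\Delta_0=\theta-2M$, and let $\eta=8b+4$. Each digit has $|\Delta(p_j)|\le8$. Since balanced sets have reference weight $2M$, (3) gives

$$|\Delta(K)-\Delta_0|\le\eta$$

whenever $K$ is $\{z\}$ or a pair of heavy features. Comparing $\{h,z\}$ with $\{z\}$ gives $|\Delta(h)|\le2\eta$ for every heavy $h\ne z$. The pair $\{q_1,q_2\}$ then gives $|\Delta_0|\le5\eta$, and so $|\Delta(z)|\le6\eta$. The lemma follows, as $E=6n\eta$. □

*Proof of Lemma 3.* Let $a=|P\cup Q|/2=k^2+2k$ and $d=4k$, so that $R=2^{a+k}$. Suppose that a set $A$ with $|A|\le a$ has more than $2^d$ subsets of equal weight. Distinct sets of digits have distinct weights, so these subsets have distinct intersections with $Q$. An affine space of dimension $d$ contains at most $2^d$ Boolean points. Hence we can find among them sets $X_0,\dots,X_d$ whose intersections with $Q$ have affinely independent indicator vectors.

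For a fixed tuple of this kind, the conditions $w(X_i)=w(X_0)$ are $d$ independent linear equations in the random deficits. They determine some $d$ of the deficits from the others, so they hold with probability at most $R^{-d}$. A union bound over $A$ and the tuple gives

$$2^{2a}\cdot2^{a(d+1)}\cdot2^{-(a+k)d}=2^{3a-kd}=2^{6k-k^2}.\qquad\square$$

We use a three-part version of the rectangle argument of Bova et al. (2016). A *box* on a set $V$ of features is a family

$$\{X_1\cup X_2\cup X_3 : X_i\in\mathcal A_i\},$$

where $V$ is partitioned into $V_1,V_2,V_3$, each of size at most $|V|/2$, and $\mathcal A_i$ is a family of subsets of $V_i$. Parts may be empty.

**Lemma 7.** *If a function on $V$, with $|V|\ge2$, has a DNNF of size $S$, then its accepted sets are a union of at most $S\cdot|V|^{O(1)}$ boxes.*

*Proof.* Assume that the function is satisfiable. By standard transformations that cost a factor $|V|^{O(1)}$, we may assume that the circuit has binary gates and no constants, that the inputs of each OR gate mention the same variables, and that the root mentions all of $V$.

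Every accepted input has a proof tree, which keeps both inputs of each AND gate and one input of each OR gate, and ends in true literals. Descend this tree for as long as some child mentions more than $|V|/2$ variables. The descent stops at an AND gate $G$. Let $V_1$ and $V_2$ be the variables of its children, and let $V_3$ be the remaining variables. Each part has size at most $|V|/2$.

Let $\mathcal A_1$ and $\mathcal A_2$ be the models of the two children. Let $\mathcal A_3$ consist of the assignments to $V_3$ made by proof trees that contain $G$. In such a tree, the subtree at $G$ can be replaced by any other proof tree of $G$. So the resulting box contains only accepted inputs. It contains the input we began with, and it depends only on $G$. □

The next proof counts inputs close to the threshold. The exchange step adapts an argument of de Colnet (2020) to weights that are known only approximately.

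*Proof of Lemma 4.* Scale the neuron as in Lemma 2, so that $M\le\theta\le3M$. Write $\sigma_o=-v(s_o)$.

*Step 1: some control feature moves the threshold near the middle.* Types 4 and 5 give

$$v(y_i)>v(Z\setminus F)-v(F)\ge L-6M-2E\ge L-7M.$$

Type 6 then gives $\sum_{o\in C}\sigma_o>g(L-7M)-\theta\ge g(L-10M)$ for every clause $C$. So every picked occurrence has $\sigma_o\ge\gamma L-5M$. Let $o$ and $o'$ be picked occurrences of complementary literals. Type 7 gives $\sigma_o+\sigma_{o'}\le v(Z)-\theta\le L$. Therefore

$$\gamma L-5M\le\sigma_o\le(1-\gamma)L+5M. \tag{4}$$

Set $s_o$ to 1, and set all other features outside $P\cup Q$ to 0. It suffices to prove the bound for the resulting function $f$ on $P\cup Q$. Let $t=\lceil\theta+\sigma_o+E\rceil$. By Lemma 2, $f$ accepts every member of

$$\mathcal T=\{X\subseteq P\cup Q: w(X)=t\},$$

and every set accepted by $f$ has $w(X)\ge t-2E$.

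*Step 2: the family $\mathcal T$ is large.* Let $\ell=\lceil t/M\rceil$. By (1) and (4),

$$\gamma m-O(k)\le\ell\le(1-\gamma)m+O(k).$$

Consider any $Y\subseteq Q$ of size $\ell$. Since $mR\le M$, we have $w(Y)\ge\ell M-M\ge t-M$. If $w(Y)>t$, delete one element. The new weight exceeds $t-M$, and is at most $(\ell-1)M<t$. In either case we obtain a subset of $Q$ with weight in $[t-M,t]$, which extends to a member of $\mathcal T$ by adding digits. Each such subset arises from at most $m$ sets $Y$. Hence

$$|\mathcal T|\ge\frac1m\binom m\ell\ge2^{H_2(\gamma)m-O(k)}.$$

*Step 3: a box covers little of $\mathcal T$.* Consider a box accepted by $f$, and two members $X,X'$ of $\mathcal T$ in it, with parts $X_i$ and $X_i'$. Replacing $X_i$ by $X_i'$ in $X$ gives an accepted set, so $w(X_i')-w(X_i)\ge-2E$. By symmetry, $|w(X_i')-w(X_i)|\le2E$. Thus the weight of each part takes at most $2E+1$ values over the members of $\mathcal T$ in the box. By Lemma 3, the box contains at most

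$$\bigl((2E+1)\,2^{4k}\bigr)^3=2^{O(k)}$$

members of $\mathcal T$. Lemma 7 completes the proof. □

*Proof of Theorem 3.* Choose $g$ with $H_2(\gamma)>1-\epsilon$. Since $n=2m+O(k)$ and $m=k^2$, the bound of Lemma 4 is at least $2^{(1/2-\epsilon)n}$ for large $k$. The dataset $\mathcal D_\varphi$ can be generated in polynomial time, and the conclusion of Lemma 3 holds with probability at least $0.99$.

If $\varphi$ is $g$-satisfiable, Lemma 1 gives the Yes case. If $\varphi$ is unsatisfiable, any choice of one literal per clause contains a complementary pair, and Lemma 4 gives the No case. Theorem 2 now gives the first claim.

For the second claim, run the supposed algorithm on $\mathcal D_\varphi$, and pick literals from its output as in Lemma 4. If $\varphi$ is $g$-satisfiable, then with probability above $1/2$ no two picked literals are complementary, and we obtain a satisfying assignment. This never happens when $\varphi$ is unsatisfiable. Hence NP = RP. □

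The last step of the next proof is the entropy argument for augmented indexing (Miltersen et al. 1998; Bar-Yossef et al. 2004). We write TV for total variation distance, and measure entropy $H$ and mutual information $I$ in nats.

*Proof of Lemma 5.* We say that a set $A$ of features *opens*:

- a block, if it contains more than $r$ of the block's features;
- a gadget, if it opens at least two of its blocks;
- a site, if it opens all gadgets at that site;
- a round $t$, if every clause has an occurrence $o$ such that it opens $(t,o)$.

Every site has a gadget, so the empty set opens no round. Let $A$ be the longest prefix of the order that opens no round. Let $x$ be the next feature, and let $\bar A$ be the complement of $A$. No block is opened by both $A\cup\{x\}$ and $\bar A$, and hence no gadget is.

Suppose that $\bar A$ opens a round, as witnessed by a selection $\sigma'$. The set $A\cup\{x\}$ also opens a round, as witnessed by some $\sigma$. No literal of $\sigma$ is complementary to a literal of $\sigma'$, since both sets would then open the gadget joining the two sites. Take the assignment that makes true the choices of $\sigma'$ in the added clauses. It makes every literal of $\sigma$ true, so it satisfies $\psi$, and the procedure returns it.

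Otherwise the procedure fails, and neither $A$ nor $\bar A$ opens a round. We bound the accuracy in this case.

*Step 1: each side masks the hidden numbers.* Let $Y$ be the vector of all numbers $d(t,o)$ and $e(t)$. Let $\alpha$ and $\beta$ be the keys in $A$ and in $\bar A$, and let $U$ and $V$ be their linear contributions to $Y$. Viewing $z$ as a vector supported on the coordinates $e(t)$, we have $Y=U+V+z$. We claim that, for every integer vector $z$ supported on these coordinates,

$$\mathrm{TV}(V,V+z)\le\frac{6\|z\|_1}{\sqrt r},\qquad \mathrm{TV}(U,U+z)\le\frac{6\|z\|_1}{\sqrt r}. \tag{5}$$

Fix a round $t$. Some clause $C$ has no occurrence $o$ for which $A$ opens $(t,o)$. Each of these sites thus has a gadget with two blocks that each have at least $r$ features in $\bar A$. The three blocks of a gadget contribute to its two masks in the directions $(1,0)$, $(0,1)$ and $(1,1)$. Any two of these directions generate both $(1,0)$ and $(0,1)$ with coefficients in $\{-1,0,1\}$. So by at most two unit changes to the counts of these blocks, we can raise $h(t,o)$ by 1 and leave all other masks unchanged.

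Doing this for every $o\in C$ takes at most six unit changes. It raises $e(t)$ by 1 and changes no other coordinate of $Y$. The block counts within $\bar A$ are independent binomials. Shifting a fair binomial with at least $r$ trials by 1 changes its law in TV by its largest probability, which is at most $1/\sqrt r$. Adding up these changes proves (5) for $V$. The proof for $U$ is symmetric.

*Step 2: an ideal experiment.* Let $\nu$ be the node that the OBDD reaches after reading $A$. It is a function of $(\alpha,Y)$, and the prediction is a function of $(\nu,\beta,Y)$. Put $W_t=U+\zeta^{(t)}$. When $t^*=t$, we have $V=Y-W_t$. Given $V$, $\alpha$ and $\zeta$, the keys $\beta$ are uniform among those with contribution $V$. We may therefore resample $\beta$, and regard the prediction as a randomized function of $(\nu,Y,W_t)$. Extend this function arbitrarily to impossible arguments.

In the *ideal* experiment, we replace $Y=U+V+\zeta^{(t)}$ by $Y=U+V$, and keep the definitions of $\nu$, $W_t$ and the prediction. Let $\rho=6m/\sqrt r\le\epsilon/9$. By (5), for each fixed $t$ and $\zeta$, the laws of $(\alpha,Y)$ in the two experiments are within $\rho$ in TV. So their accuracies differ by at most $\rho$. In the ideal experiment, $\zeta$ is independent of $(\alpha,Y,\nu)$.

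*Step 3: the ideal accuracy.* Fix $t^*=t$, and write the prediction as $\hat y\in\{-1,+1\}$. By the triangle inequality and Pinsker's inequality,

$$\mathbb E[\hat y\,\zeta_t]\le\mathbb E\bigl|\mathbb E[\zeta_t\mid\nu,Y,W_t]\bigr|\le\mathbb E\bigl|\mathbb E[\zeta_t\mid Y,W_t]\bigr|+\sqrt{2\,I(\zeta_t;\nu\mid Y,W_t)}.$$

The first term on the right is the TV distance between the laws of $(Y,W_t)$ given $\zeta_t=+1$ and given $\zeta_t=-1$. In the real experiment, $Y=W_t+V$ with $V$ independent of $(W_t,\zeta_t)$, so this distance is at most $12/\sqrt r\le2\rho$ by (5). In the ideal experiment it is therefore at most $4\rho$.

For the second term, note that $(W_t,\zeta_t)$ and $(W_{t+1},\zeta_t)$ determine each other, and that $\zeta_t$ is independent of $(\nu,Y,W_{t+1})$. Hence

$$I(\zeta_t;\nu\mid Y,W_t)=H(\nu\mid Y,W_t)-H(\nu\mid Y,W_{t+1}).$$

The sum over $t$ telescopes, and is at most $H(\nu)\le\ln S$. Averaging over $t$ and using concavity of the square root, the ideal accuracy is at most $\frac12+2\rho+\sqrt{(\ln S)/(2m)}$. Adding $\rho$ proves the lemma. □

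*Proof of Theorem 4.* Draw $n^2$ independent examples. Neurons on $n$ features have VC dimension at most $n+1$. So for large $n$, with probability at least $0.99$, every neuron has training accuracy within $\epsilon/3$ of its accuracy on the distribution (Vapnik and Chervonenkis 1971).

For a selection $\sigma$, let $J$ be an integer greater than twice the sum of the absolute coefficients of any $F_t^\sigma$, including its constant term. The neuron

$$\sum_{t=1}^m J^{\,m-t}F_t^\sigma\ge1$$

accepts an input iff the sequence $F_1^\sigma,\dots,F_m^\sigma$ has a first nonzero term and that term is positive. By (2), it fits the dataset. The dataset is thus always separable.

If $\psi$ is satisfiable, let $\sigma$ pick a true literal from each clause. Each gadget then serves at most one selected site, so the functions $F_t^\sigma$ use disjoint features. The absolute coefficients of each sum to $O(\mu D)=O(\mu^3mr)=O(n)$. An OBDD can evaluate them in turn, storing the current partial sum and stopping at the first nonzero total. It has $O(n)$ nodes per feature, which gives the Yes case.

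Since $n^{1/5}=O(m^{0.9})$, every $S\le2^{n^{1/5}}$ satisfies $\sqrt{(\ln S)/(2m)}\le\epsilon/3$ for large $m$. So if a neuron has training accuracy above $\frac12+\epsilon$ and an OBDD of this size, then the procedure of Lemma 5 finds a satisfying assignment from the order of that OBDD. This gives the No case when $\psi$ is unsatisfiable. It also turns any training algorithm as in the theorem into an RP algorithm for 3SAT. □
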